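\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\dt}{\Delta t}

\begin{document}

\title{A short proof of the Farnam--Sarlette impossibility result for string stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the lower bounds of Farnam and Sarlette on the spacing errors in a chain of double integrators. The setting is theirs: homogeneous, possibly nonlinear and time-varying controllers, with a fixed sampling period, relative measurements of bounded range, and local communication at finite speed. We push the front of the chain uniformly and follow the distance between two vehicles. One inequality then gives their growth rates for all four definitions of string stability, with explicit constants. The same bounds hold for heterogeneous controllers if the sign of the push may depend on the controller. As in the original result, the weakest definition is not ruled out when disturbances are summed over vehicles in the $1$-norm.
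\end{abstract}

\section{Introduction}

A chain of locally controlled vehicles is string stable if small disturbances cause spacing errors that stay bounded however long the chain is. For double integrators that must hold a constant spacing from relative measurements, this is hard to achieve. Much is known for linear time-invariant (LTI) control:
\begin{itemize}
\item Identical controllers amplify disturbances under predecessor following \cite{Seiler}, and symmetric bidirectional coupling has limitations of its own \cite{Barooah}. Sufficient conditions for string instability also cover heterogeneous chains with limited communication range \cite{Middleton}.
\item A large enough time headway restores a form of string stability, but it uses absolute velocity \cite{Klinge}.
\item In continuous time, suitably heterogeneous controllers prevent the amplification of a disturbance entering at the head of the chain \cite{Pates}.
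\end{itemize}
Related limitations under stochastic disturbances are studied in \cite{Bamieh}.

Farnam and Sarlette \cite[Theorem 2]{FS} went beyond LTI control. They proved lower bounds on the spacing errors for all homogeneous discrete-time controllers that use local relative measurements and communicate at finite speed. Theirs is the only proof we know. It applies a disturbance that increases linearly along the chain and shows that all central spacing errors stay equal until boundary effects arrive. It then solves for these errors in closed form, estimates two power sums asymptotically, and goes through the four definitions of string stability in turn. The heterogeneous case is left open.

This note shows that no individual spacing error needs to be computed. The argument is the following.
\begin{itemize}
\item[] Push the front half of a chain of length $N$ with a constant force. Only the middle gap feels this directly. Two vehicles, each deep inside one half, therefore issue identical commands for a time of order $N$, and they drift apart by order $N^2$. At most $N$ gaps separate them, so the average error of these gaps is at least of order $N$.
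\end{itemize}
H\"older's inequality turns this into all four bounds of \cite{FS} at once, with no power sums or asymptotics. Homogeneity serves only to equate the commands of the two vehicles, and comparing a push with a pull removes the need for it.

The use of finite propagation speed over a time of order $N$ comes from \cite{FS}. Two other ideas are borrowed from distributed computing. Identical agents with identical local views act identically \cite{Angluin}. Indistinguishable runs can force a large discrepancy between distant agents, which the links between them must then share; this is familiar from clock synchronization \cite{FanLynch}. The proof uses no result from these papers.

Section \ref{sec:setting} recalls the model and the definitions. Section \ref{sec:main} contains the proof and the heterogeneous extension. Section \ref{sec:conclusion} compares the two proofs and states what is not covered.

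\section{Problem definition}\label{sec:setting}

\subsection{The chain and its controllers}

We use the model of \cite{FS}, writing $n$ for the time $n\dt$. Vehicles $k=0,\dots,N$ have positions $x_k$ and velocities $v_k$, with
\begin{equation}\label{eq:model}
\begin{aligned}
v_k(n+1)&=v_k(n)+u_{k,1}(n)+d_{k,1}(n),\\
x_k(n+1)&=x_k(n)+\dt\,v_k(n)+u_{k,2}(n)+d_{k,2}(n).
\end{aligned}
\end{equation}
Here $u_k=(u_{k,1},u_{k,2})$ is the command and $d_k=(d_{k,1},d_{k,2})$ is the disturbance. For the gaps $k=1,\dots,N$ we put
$$e_k=x_{k-1}-x_k,\quad \dot e_k=v_{k-1}-v_k,\quad \delta_k=d_{k-1}-d_k .$$
Vehicle $k$ has a memory $\xi_k$, and it receives messages $c_{k,+}$ from ahead and $c_{k,-}$ from behind. If $m_1<k<N-m_2$, it applies
\begin{multline}\label{eq:controller}
\big(u_k(n),\,c_{k+1,+}(n{+}1),\,c_{k-1,-}(n{+}1),\,\xi_k(n{+}1)\big)\\
=f\big((e_{k+i}(n),\dot e_{k+i}(n))_{-m_1\le i\le m_2},\\
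c_{k,+}(n),\,c_{k,-}(n),\,\xi_k(n),\,N,\,n\big),
\end{multline}
where $f$ is an arbitrary function. The vehicles at the two ends may choose their commands and messages in any way. The chain starts from $x_k(0)=v_k(0)=0$.\vspace{2mm}

\noindent\textbf{Assumptions contained in the model:}
\begin{itemize}
\item \emph{Relative sensing.} Positions and velocities enter \eqref{eq:controller} only through the $e_j$ and $\dot e_j$.
\item \emph{Finite speed.} The ranges $m_1,m_2$ and the period $\dt$ do not depend on $N$, and a message takes one step to arrive. The controller equations of \cite{FS} leave this delay implicit, but its proof and its Section III-C rely on it.
\item \emph{Homogeneity.} Neither $f$ nor the initial memories and messages depend on $k$. We drop this in Section \ref{sec:hetero}.
\end{itemize}

\subsection{Control objective}

For a scalar signal $z$, let $\|z\|_p=(\sum_n|z(n)|^p\dt)^{1/p}$ and $\|z\|_\infty=\sup_n|z(n)|$. Let $\|e\|_{p,q}$ be the $\ell_q$ norm of the vector $(\|e_k\|_p)_k$, and let $\|d\|_{p,q}$ be the $\ell_q$ norm of the vector $(\|d_{k,s}/\dt^s\|_p)_{k,s}$. As usual, $1/\infty=0$.

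Each definition of string stability in \cite{FS} asks for constants $C_1,C_2>0$ such that the following implication holds for all $N$ and all disturbances. The exponents $p,q$ are positive integers.\vspace{2mm}

\noindent\textbf{Definition 1:} $\;\|d\|_{p,q}^q<C_1\;\Rightarrow\;\|e\|_{p,\infty}^p<C_2$.\vspace{2mm}

\noindent\textbf{Definition 2:} $\;\|d\|_{p,q}^q<C_1\;\Rightarrow\;\|e\|_{p,q}^q<C_2$.\vspace{2mm}

\noindent\textbf{Definition 3:} $\;\|d\|_{p,\infty}^p<C_1\;\Rightarrow\;\|e\|_{p,\infty}^p<C_2$.\vspace{2mm}

\noindent\textbf{Definition 4:} $\;\|d\|_{\infty,\infty}<C_1\;\Rightarrow\;\|e\|_{\infty,\infty}<C_2$.\vspace{2mm}

We call a disturbance \emph{admissible} if it satisfies the premise.

\section{Main impossibility result}\label{sec:main}

We first find two vehicles whose commands cancel, and then bound the errors by the distance between them.

\subsection{A disturbance that acts on a single gap}

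Let $r=\max(m_1,m_2)+2$. For $N\ge12r$, set
$$M=\lfloor N/(12r)\rfloor,\qquad T=M\dt,\qquad K=6rM,$$
so that $N/4\le K\le N/2$. Push the first $K$ vehicles for $M$ steps with strength $\alpha>0$:
\begin{equation}\label{eq:push}
d_{k,1}(n)=\alpha\dt\quad\text{for }0\le k<K,\;\;0\le n<M,
\end{equation}
and let all other entries of $d$ be zero. Then $\delta_k=0$ for $k\ne K$.

Let $y_k(n)$ list the values of $e_k,\dot e_k,c_{k,+},c_{k,-},\xi_k$ at step $n$, together with the previous command $u_k(n-1)$, where $u_k(-1):=0$. If $r\le k\le N-r$, the vehicles $k-1,k,k+1$ all apply \eqref{eq:controller}, and they read only entries of the $y_j(n)$ with $|j-k|<r$. Subtracting \eqref{eq:model} for vehicles $k-1$ and $k$ thus shows that, for any disturbance,
\begin{equation}\label{eq:local}
y_k(n+1)=F_n\big((y_{k+i}(n))_{|i|<r},\;\delta_k(n)\big),
\end{equation}
with $F_n$ independent of $k$. (Allowing messages to travel any fixed number of vehicles per step would only enlarge $r$.) Substituting \eqref{eq:local} into itself gives the following.\vspace{2mm}

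\noindent\textbf{Lemma 1:} \emph{Fix $N$ and the controller. For each $n\ge1$ there is a function $\Phi_n$ such that, for any disturbance signals,
$$y_k(n)=\Phi_n\big((\delta_{k+i})_{|i|<rn}\big)\quad\text{whenever } rn\le k\le N-rn.$$}

\noindent\underline{Proof:} For $n=1$ this is \eqref{eq:local}, since $y_k(0)$ is a constant independent of $k$. Assume the claim for $n$, and let $r(n+1)\le k\le N-r(n+1)$. The claim applies to every $y_{k+i}(n)$ in \eqref{eq:local}. After substitution, only the $\delta_j$ with $|j-k|<r(n+1)$ appear. \hfill$\square$

\subsection{Consequences for the spacing errors}

The vehicles $a=K/2$ and $b=3K/2$ are at distance at least $3rM$ from each of $0$, $K$ and $N$. Under \eqref{eq:push}, Lemma 1 therefore gives $y_a(n)=\Phi_n(0)=y_b(n)$ for $1\le n\le3M$. In particular,
\begin{equation}\label{eq:same}
u_a(n)=u_b(n)\quad\text{for }0\le n<3M.
\end{equation}
So the commands cancel in the relative motion of $a$ and $b$, while only $a$ is pushed. By \eqref{eq:model}, $v_a-v_b$ rises from $0$ to $\alpha T$ in the first $M$ steps and keeps this value until step $3M$. Hence $x_a-x_b$ does not decrease during this time, and it gains $\alpha T^2$ between steps $M$ and $2M$. Thus
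\begin{equation}\label{eq:drift}
x_a(n)-x_b(n)\ge\alpha T^2\quad\text{for }2M\le n<3M.
\end{equation}
Now $x_a-x_b=e_{a+1}+\dots+e_b$ is a sum of $K$ errors. For $p,q'\in[1,\infty]$, the triangle and H\"older inequalities give
\begin{equation}\label{eq:chain}
\begin{aligned}
\alpha T^{2+1/p}\le\|x_a-x_b\|_p&\le\sum_{k=a+1}^b\|e_k\|_p\\
&\le K^{1-1/q'}\|e\|_{p,q'} .
\end{aligned}
\end{equation}
It remains to divide by the norm of the disturbance.\vspace{2mm}

\noindent\textbf{Theorem 2:} \emph{Let $N\ge12r$, $1\le p\le\infty$ and $1\le q\le q'\le\infty$. For every $\alpha>0$ and every homogeneous controller \eqref{eq:controller}, the response of \eqref{eq:model} to the disturbance \eqref{eq:push} satisfies
\begin{equation}\label{eq:gain}
\|e\|_{p,q'}\;\ge\;\Big(\frac{\dt}{12r}\Big)^2N^{1-1/q+1/q'}\,\|d\|_{p,q}.
\end{equation}
In particular, let $C_1>0$ and $\kappa=\min(1,C_1)/(288r^2)$. For each definition there is an admissible disturbance, the same for all these controllers, such that:}\vspace{2mm}

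\noindent\textbf{[Definition 1]:} $\max_j\sum_n|e_j(n)|^p\dt\ge\kappa^pN^{p-p/q}\dt^{2p}$;\vspace{2mm}

\noindent\textbf{[Definition 2]:} $\sum_k\big(\sum_n|e_k(n)|^p\dt\big)^{q/p}\ge\kappa^qN^q\dt^{2q}$;\vspace{2mm}

\noindent\textbf{[Definition 3]:} $\max_j\sum_n|e_j(n)|^p\dt\ge\kappa^pN^p\dt^{2p}$;\vspace{2mm}

\noindent\textbf{[Definition 4]:} $\sup_{j,n}|e_j(n)|\ge\kappa N\dt^2$.\vspace{2mm}

\noindent\underline{Proof:} We have $\|d\|_{p,q}=\alpha T^{1/p}K^{1/q}$ and $T=K\dt/(6r)$. So \eqref{eq:chain} reads
$$\|e\|_{p,q'}\ge\Big(\frac{\dt}{6r}\Big)^2K^{1-1/q+1/q'}\,\|d\|_{p,q}.$$
The exponent of $K$ lies in $[0,1]$ and $K\ge N/4$, which gives \eqref{eq:gain}. The four listed bounds are \eqref{eq:gain} with $(p,q,q')$ equal to $(p,q,\infty)$, $(p,q,q)$, $(p,\infty,\infty)$ and $(\infty,\infty,\infty)$. In each case we choose $\alpha$ so that the disturbance has norm $\min(1,C_1)/2$, which makes it admissible. \hfill$\square$\vspace{2mm}

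These are the growth rates of \cite[Theorem 2]{FS}. We keep the weight $\dt$ in the time sums, as the definitions and the derivation in \cite{FS} do; the statement there omits this constant factor. Letting $N\to\infty$ rules out all four definitions, with the same exception as in \cite{FS}: Definition 1 with $q=1$.\vspace{2mm}

\noindent\textbf{Remark 1:} The proof does not locate the large errors, and the definitions do not require it. To have them at prescribed gaps, as in the proof in \cite{FS}, one can use a ramp like theirs: $d_{k,1}(n)=\alpha\dt(N-k)/N$ for $0\le n<M$, all other entries being zero. All the $\delta_j$ are then equal. For each of the at least $N/2$ indices with $K/2<j\le N-K/2$, Lemma 1 gives \eqref{eq:same} for $(a,b)=(j-1,j)$, and hence \eqref{eq:drift} with $\alpha/N$ in place of $\alpha$. Since $\|d\|_{p,q}\le\alpha T^{1/p}N^{1/q}$ and $T\ge N\dt/(24r)$, each of these gaps satisfies $\|e_j\|_p\ge(\dt/(24r))^2N^{1-1/q}\|d\|_{p,q}$. \hfill$\square$

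\subsection{How much does homogeneity matter?}\label{sec:hetero}

If $f$ may depend on $k$, no single disturbance defeats all controllers, because the vehicles could be programmed to apply $u_k=-d_k$. Two disturbances are enough. Instead of comparing $a$ with $b$, we compare each of them with itself in a second run.\vspace{2mm}

\noindent\textbf{Corollary 3:} \emph{Allow $f$ and the initial memories and messages to depend on $k$, keeping the other assumptions of Theorem 2. Then, for every controller, each bound of Theorem 2 holds for at least one of the disturbances $d$ and $-d$, with $d$ given by \eqref{eq:push}. So no such controller satisfies Definition 2, 3 or 4, or Definition 1 with $q>1$.}\vspace{2mm}

\noindent\underline{Proof:} Equation \eqref{eq:local} and Lemma 1 hold with the same proofs, for functions $F_{n,k}$ and $\Phi_{n,k}$ that now depend on $k$. Mark the runs under $\pm d$ by superscripts $\pm$. For $k\in\{a,b\}$ and $1\le n\le3M$ we have $y_k^+(n)=\Phi_{n,k}(0)=y_k^-(n)$. The commands therefore cancel in
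$$z=(x_a^+-x_b^+)-(x_a^--x_b^-)$$
up to step $3M$, so $z$ obeys \eqref{eq:drift} with $2\alpha$ in place of $\alpha$. Hence $\|z\|_p\ge2\alpha T^{2+1/p}$, and one of the two runs satisfies the first inequality of \eqref{eq:chain}. The remaining steps do not involve the controller. \hfill$\square$

\section{Concluding discussion}\label{sec:conclusion}

Both this proof and that of \cite{FS} start from the finite speed of information along the chain. They differ in what is done next:
\begin{itemize}
\item The closed-form solution for the central errors is replaced by the identity $x_a-x_b=e_{a+1}+\dots+e_b$. The controller may distribute the stretch among these gaps in any way.
\item The disturbance is constant on $K$ vehicles for $M$ steps, and the errors are averaged over $K$ gaps for $M$ steps. Because the two blocks have the same size, the single inequality \eqref{eq:chain} replaces the power sums and the four separate estimates.
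\item Neighboring vehicles need not behave alike. This is why the argument also answers the question on heterogeneous controllers raised in \cite[Section IV]{FS}, in the same discrete-time model and even for gains that grow with $k$ or $N$.
\end{itemize}

We make no claim about Definition 1 with $q=1$, where \eqref{eq:gain} gives only a constant. Nor does the proof cover continuous-time feedback without delay, or controllers that use absolute velocity along the chain, since \eqref{eq:local} is then unavailable.

\end{document}
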